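# Exact worst-case oracle constants for dimension penalties in Gaussian model selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study penalized least squares in Gaussian noise of known level, over families with at most $e^{LD}$ linear models of each dimension $D$. For every $L>0$ and every penalty proportional to the dimension, we compute the smallest constant in an oracle inequality valid uniformly over these families. This constant has a unique minimizer, given by an explicit equation. No penalty that depends on the models only through their dimension does better in the worst case, even if it is nonlinear or data-driven. The optimal penalty lies between $3/2$ and $2$ times the minimal penalty of the class, and the ratio tends to $2$ both when $L\to0$ and when $L\to\infty$. The coefficient $2+3\sqrt L+4L$ proposed by Birgé and Massart is asymptotically optimal in both limits.

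We also treat best subset selection among $p$ regressors, with a fixed charge per variable, in the worst case over designs. The best charge is $(4+o(1))\log p$ times the noise variance, and its oracle ratio is $(8+o(1))\log p$. The oracle ratio of the usual charge $2\log p$ is not $O(\log p)$.

*AMS subject classifications.* Primary 62G05; secondary 62J05, 62C20.

*Key words and phrases.* Model selection, oracle inequality, minimal penalty, slope heuristics, Mallows' $C_p$, risk inflation.

## 1 Introduction

### 1.1 The price of a variable in Gaussian regression

Suppose that we observe $Y=s+\varepsilon\xi$ in $\mathbb R^n$, where $\xi$ is a standard Gaussian vector and $\varepsilon$ is known, and that $p$ regressors are available to estimate $s$. For $m\subset\{1,\dots,p\}$, let $\hat s_m$ be the projection of $Y$ onto the span $S_m$ of the corresponding regressors. A classical way of choosing $m$ is to minimize

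$$\|Y-\hat s_m\|^2+2\lambda\varepsilon^2|m|\log p. \tag{1.1}$$

For orthogonal regressors, $\lambda=1$ is asymptotically the best choice. Its risk is within a factor $(2+o(1))\log p$ of that of the best subset (Foster and George, 1994; Donoho and Johnstone, 1994). It is also the smallest value that prevents overfitting.

The situation for nested models is different, since the efficient penalty is then Mallows' $C_p$, which is twice the minimal one. One might conclude that the factor two belongs to small families of models. We shall see that it comes back for (1.1) when the regressors are allowed to be arbitrary. The reason is easiest to understand in a more general framework.

### 1.2 Families of exponential size

Let $s$ belong to a Hilbert space and let $Z$ be an isonormal process. We observe

$$Y(t)=\langle s,t\rangle+\varepsilon Z(t).$$

Let $\{S_m\}_{m\in\mathcal M}$ be a finite or countable family of linear subspaces with finite dimensions $D_m$. We use a version of $Z$ which is linear on the span of $s$ and of these subspaces. Write $s_m$ for the projection of $s$ onto $S_m$, and $d_m=\|s-s_m\|$. The projection estimator $\hat s_m$ minimizes $\gamma(t)=\|t\|^2-2Y(t)$ over $S_m$. The smallest risk among these estimators is

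$$R(s)=\inf_{m\in\mathcal M}\{d_m^2+\varepsilon^2D_m\}.$$

The penalized estimator is $\tilde s=\hat s_{\hat m}$, where $\hat m$ minimizes $\gamma(\hat s_m)+\mathrm{pen}(m)$.

We say that the family has *size $L$* if it contains at most $e^{LD}$ models of dimension $D$, for every $D\ge0$. We are interested in the smallest $C$ for which

$$\mathbb E\left[\|s-\tilde s\|^2\right]\le C\,R(s)+B\varepsilon^2 \tag{1.2}$$

can hold for all $s$ and all families of size $L$.

### 1.3 Earlier work

For families of subexponential growth, Mallows' $C_p$ achieves $C$ arbitrarily close to one (Shibata, 1981; Birgé and Massart, 2001, Proposition 1). Birgé and Massart (2001), hereafter BM, asked which penalty minimizes $C$ in general, and gave partial answers; see also Birgé and Massart (2007). They located the minimal penalty within a factor $6/5$, and they showed that a very large penalty inflates the risk. They suggested the penalty

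$$\varepsilon^2D_m\left(2+3\sqrt L+4L\right), \tag{1.3}$$

for which their bound gives the constant $2(1+3\sqrt L+4L)$. They left the optimal choice to simulations, and proposed in practice to multiply an estimated minimal penalty by a factor close to two.

This proposal became the slope heuristics. The optimality of the factor two has been proved in several settings with few models, for instance by Arlot and Massart (2009). For large families, the survey of Arlot (2019, Sections 4.7 and 8.3.4) reports partial results and lists the subject among the open problems. Baraud, Giraud and Huet (2009), working with an unknown variance, already used the exact Cramér transform of the chi-square distribution to obtain sufficient penalties, and we take that idea from them. We know of no earlier determination of the best constant, or of the best penalty, for any $L>0$.

Section 2 gives the exact form of the risk bound of BM. Section 3 contains the matching lower bounds, which are our main results, and identifies the optimal penalty. Section 4 returns to (1.1). The proofs are in Section 5.

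## 2 What penalty does a given leading constant require?

Consider weights $L_m$ such that

$$\Sigma=\sum_{m\in\mathcal M}e^{-L_mD_m}<\infty,$$

and fix $\rho\in(0,1)$. Theorem 2 of BM, with their $\theta$ equal to $1-\rho$, gives a risk bound with leading constant $1/\rho$ when

$$\mathrm{pen}(m)\ge\varepsilon^2D_m\left[K+2(1+\rho)\sqrt{L_m}+\frac{2L_m}{1-\rho}\right]\quad\text{for some }K>1+\rho.$$

To describe the exact requirement, set $h(v)=v-1-\log v$. For $L>0$, let $K_0(L)$ be the root larger than one of $h(v)=2L$. Define

$$K_\rho(L)=\max\left\{(1+\rho)v+\frac{u^2}{1-\rho}\ :\ v\ge1,\ u\ge0,\ h(v)+u^2\le2L\right\}. \tag{2.1}$$

After the substitution $u^2=2L-h(v)$, the derivative of the objective with respect to $v$ is $(v^{-1}-\rho^2)/(1-\rho)$. The maximum is therefore attained at $v_\rho(L)=K_0(L)\wedge\rho^{-2}$, and

$$K_\rho(L)=\begin{cases}(1+\rho)K_0(L)&\text{if }K_0(L)\le\rho^{-2},\\[1mm] \dfrac{2[L+\log(1/\rho)]}{1-\rho}&\text{otherwise.}\end{cases} \tag{2.2}$$

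This function is continuous in $(\rho,L)$. As $\rho$ goes from $0$ to $1$, it increases strictly from $K_0(L)$ to infinity.

**Theorem 1** *Assume that $L_m\ge L_0>0$ and $\mathrm{pen}(m)\ge\varepsilon^2D_mK_\rho(L_m)$ for all $m$, and that $\hat m$ exists almost surely. Then*

$$\rho\,\mathbb E\left[\|s-\tilde s\|^2\right]\le\inf_{m\in\mathcal M}\left\{d_m^2+\mathrm{pen}(m)-\varepsilon^2D_m\right\}+\frac{2(1+\rho)v_\rho(L_0)}{v_\rho(L_0)-1}\,\varepsilon^2\Sigma. \tag{2.3}$$

The two variables in (2.1) correspond to two ways in which a bad model can fit the data well. The noise may be unusually large inside the model, which is measured by $v$. It may also point towards the model and hide its bias, which is measured by $u$. Our lower bounds use a product family in which the two effects are selected separately, so that they can be combined in the worst proportion.

## 3 Which penalty gives the smallest constant?

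### 3.1 The exact constant of a linear penalty

For $K\ge0$ and $L>0$, let $\mathrm{pen}(m)=K\varepsilon^2D_m$. Denote by $C(K,L)$ the infimum of those $C$ for which, with some finite $B$, inequality (1.2) holds for all $s$, all $\varepsilon$ and all finite families of size $L$. When $K>K_0(L)$, let $\rho(K,L)$ be the solution of $K_\rho(L)=K$.

**Theorem 2** *Let $L>0$. If $K\le K_0(L)$, then $C(K,L)=+\infty$. If $K>K_0(L)$, then*

$$C(K,L)=\frac{1\vee(K-1)}{\rho(K,L)}. \tag{3.1}$$

*In the second case there also exist one countable family of size $L$ and one signal $s$, belonging to none of its models, such that*

$$\limsup_{\varepsilon\to0}\frac{\mathbb E\left[\|s-\tilde s\|^2\right]}{R(s)}=C(K,L). \tag{3.2}$$

It follows that the function $K_\rho(L)$ cannot be lowered at any point. Indeed, for $K<K_\rho(L)$, a bound of the form (2.3) with a uniform remainder would contradict Theorem 2. The minimal penalty of the class is exactly $K_0(L)\varepsilon^2D_m$, which closes the gap left by Proposition 4 of BM.

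For Mallows' $C_p$, formula (3.1) becomes

$$C(2,L)=\frac{K_0(L)}{2-K_0(L)}\qquad\text{for }L<\frac{1-\log2}{2}.$$

By (3.2), the asymptotic efficiency of $C_p$ can thus fail at every positive exponential rate of growth, even for a fixed family and a fixed signal.

### 3.2 The optimal penalty

The function

$$\varphi(K)=\frac{K(K-2)}{2K-1}-2\log\frac{2K-1}{K+1}$$

satisfies $\varphi(2)=0$ and

$$\varphi'(K)=\frac{2(K-2)(K^2+2K-2)}{(2K-1)^2(K+1)}. \tag{3.3}$$

It is an increasing bijection from $[2,\infty)$ onto $[0,\infty)$. We define $K^*=K^*(L)>2$ and $C^*=C^*(L)$ by

$$\varphi(K^*)=2L,\qquad C^*=\frac{(K^*-1)(2K^*-1)}{K^*+1}. \tag{3.4}$$

Call a selection rule $\hat m$ a *dimension rule* if it minimizes $\gamma(\hat s_m)$ among the models of dimension $D_{\hat m}$. The dimension itself may be chosen from the data and from the family in any way. Every penalty that depends on $m$ only through $D_m$ gives a dimension rule, including one calibrated by the slope heuristics.

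**Theorem 3** *Let $L>0$.*

*i) The function $K\mapsto C(K,L)$ has the unique minimizer $K^*(L)$, and its minimum is $C^*(L)$.*

*ii) For every $C<C^*(L)$ and every $B$, there are a finite family of size $L$ and a signal $s$ for which all dimension rules violate (1.2).*

We can now compare the optimum with the two recommendations of BM.

**Proposition 1** *For all $L>0$ we have $\frac32K_0(L)<K^*(L)<2K_0(L)$. When $L\to0$,*

$$K^*=2+3\sqrt L+2L+O(L^{3/2}),\qquad C^*=1+4\sqrt L+O(L).$$

*When $L\to\infty$,*

$$K^*=4L+\tfrac32+4\log2+o(1),\qquad C^*=8L-2+8\log2+o(1).$$

*In both limits, $K^*/K_0\to2$ and $C(2K_0,L)/C^*\to1$, and*

$$\frac{C(2+3\sqrt L+4L,\,L)-1}{C^*(L)-1}\longrightarrow1. \tag{3.5}$$

Each coefficient of (1.3) is therefore exact in the regime where it matters: $2$ and $3$ for small $L$, and $4$ for large $L$. The following rounded values illustrate the intermediate range.

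| $L$ | $K_0$ | $K^*$ | $C^*$ | $C(2K_0,L)$ | Bound of BM for (1.3) |
|---|---|---|---|---|---|
| 0.023 | 1.33 | 2.5 | 1.71 | 1.81 | 3.09 |
| 0.077 | 1.66 | 3 | 2.50 | 2.67 | 4.28 |
| 0.235 | 2.30 | 4 | 4.20 | 4.50 | 6.79 |
| 0.861 | 4.14 | 7 | 9.75 | 10.27 | 14.45 |
| 3.996 | 11.43 | 20 | 35.29 | 36.03 | 45.97 |

*Remark:* Both $K_0$ and $K^*$ are worst-case quantities. A particular family may have a smaller minimal penalty, and we make no claim about the ratio for that family.

### 3.3 Arbitrary selection rules

Theorem 3 does not cover rules that use the geometry of the family to distinguish between models of equal dimension. We do not determine the best constant for such rules, but their gain is limited.

**Proposition 2** *Let $L>0$, $C<1+2L+\sqrt{2L(1+2L)}$ and $B>0$. There is a finite family of size $L$ for which every selection rule, randomized or not, violates (1.2) at some $s$.*

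No selection rule can therefore reduce $C^*-1$ by more than a factor $2\sqrt2+o(1)$ for small $L$, or $2+o(1)$ for large $L$. The example adapts the usual proof that selectors are suboptimal for aggregation; see Rigollet and Tsybakov (2012). The order $\sqrt L$ is specific to selection, since mixing the estimators achieves any constant larger than $1+4L$ (Leung and Barron, 2006).

## 4 Application: complete variable selection

The lower bounds of Section 3 do not apply directly to (1.1). The family of all subsets is closed under unions, and the criterion may escape a bad subset by enlarging it. This possibility turns out not to help when $\lambda\le2$.

For $\lambda>0$, let $\tilde s$ be the estimator selected by (1.1), and set

$$C_p(\lambda)=\sup\frac{\mathbb E\left[\|s-\tilde s\|^2\right]}{R(s)\vee\varepsilon^2}.$$

The supremum is over $n$, over the $p$ regressors in $\mathbb R^n$ and over $s\in\mathbb R^n$.

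**Theorem 4** *Let $p\to\infty$ and $\lambda_p\to\lambda\in[0,\infty]$. Put $r_p=C_p(\lambda_p)/(2\log p)$.*

*i) If $\lambda\le1$ or $\lambda=\infty$, then $r_p\to\infty$.*

*ii) If $1<\lambda\le2$, then $r_p\to\lambda^2/(\lambda-1)$.*

*iii) If $2<\lambda<\infty$, then*

$$4<\lambda\vee\frac{2\lambda^2}{3\lambda-2\sqrt{2\lambda}}\le\liminf r_p\le\limsup r_p\le\frac{\lambda^2}{\lambda-1}.$$

*iv) If $12<\lambda<\infty$, then $r_p\to\lambda$.*

*Consequently $\inf_{\lambda>0}C_p(\lambda)=(8+o(1))\log p$, and a sequence $\lambda_p$ achieves this value if and only if $\lambda_p\to2$.*

The lower bounds use linearly independent regressors and exactly sparse signals. They therefore hold for the risk inflation of Foster and George (1994) as well. The main examples are nearly collinear, so they say nothing about well-conditioned designs. We leave open the exact limit for $2<\lambda\le12$.

For $p\ge3$, the optimal value is achieved by the explicit penalty $\mathrm{pen}(m)=4\varepsilon^2|m|\log(2p)$. Theorem 1, with $\rho=1/2$ and $L_m=\log p$, gives for it

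$$\mathbb E\left[\|s-\tilde s\|^2\right]\le2\inf_m\{d_m^2+\mathrm{pen}(m)\}+8e\,\varepsilon^2.$$

Part iv) follows from an oracle inequality with leading constant one, namely (5.11) below. The bounds that we know of for (1.1), such as those of Bunea, Tsybakov and Wegkamp (2007), have a leading constant larger than one.

*Remark:* For general designs, Foster and George (1994) give bounds on the best penalty. We recall these as including a risk inflation of about $4\log p$ for a charge equivalent to $2\log p$, but have not been able to check this against their text. By i), no such bound can hold uniformly over designs.

## 5 Proofs

By homogeneity we take $\varepsilon=1$ unless otherwise stated. Let $V_m=\|\hat s_m-s_m\|^2$. The variables $V_m$ and $Z(s_m-s)$ are independent, with distributions $\chi^2(D_m)$ and $\mathcal N(0,d_m^2)$. We have $\|s-\hat s_m\|^2=d_m^2+V_m$. Up to a term which does not depend on $m$, $\gamma(\hat s_m)$ equals

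$$\Gamma_m=d_m^2-2Z(s_m-s)-V_m. \tag{5.1}$$

### 5.1 Proof of Theorem 1

We follow the decomposition of BM, but keep the exact Laplace transform. Set

$$T_m=(1+\rho)V_m+2Z(s_m-s)-(1-\rho)d_m^2,$$

so that

$$\rho\|s-\hat s_m\|^2=\Gamma_m+T_m. \tag{5.2}$$

Let $v=v_\rho(L_m)$ and $y=(1-v^{-1})/[2(1+\rho)]$. Since $1<v\le\rho^{-2}$, we have $0<y\le(1-\rho)/2$. Hence

$$\mathbb E\left[e^{yT_m}\right]=v^{D_m/2}\exp\left[y(2y-1+\rho)d_m^2\right]\le v^{D_m/2}.$$

In both cases of (2.2), $yK_\rho(L_m)=L_m+\frac12\log v$. Markov's inequality gives

$$\mathbb P\left[T_m>D_mK_\rho(L_m)+x\right]\le e^{-L_mD_m-yx},\qquad x\ge0. \tag{5.3}$$

Therefore $\mathbb E[(T_m-\mathrm{pen}(m))_+]\le y^{-1}e^{-L_mD_m}$. By (5.2) and the definition of $\hat m$, for any $m$,

$$\rho\|s-\tilde s\|^2\le\Gamma_m+\mathrm{pen}(m)+\sum_{m'\in\mathcal M}(T_{m'}-\mathrm{pen}(m'))_+.$$

We take expectations. Since $\mathbb E[\Gamma_m]=d_m^2-D_m$ and $v_\rho(L_m)\ge v_\rho(L_0)$, we obtain (2.3). □

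### 5.2 An extremal family

Fix $v>1$, $u\ge0$ and $b\ge0$ with $h(v)+u^2=2L$. For a large integer $D$, set

$$N_1=\left\lfloor\tfrac12e^{Dh(v)/2}\right\rfloor,\qquad N_2=\left\lfloor e^{Du^2/2}\right\rfloor,\qquad d^2=b^2D+1.$$

Take orthonormal vectors $e_0,e_1,\dots,e_{N_2}$. Take also mutually orthogonal spaces $E_1,\dots,E_{N_1}$ of dimension $D-1$, all orthogonal to these vectors. The signal is $s=De_0$, and the *competitors* are the $D$-dimensional models

$$S_{ij}=E_i\oplus\mathbb Rf_j,\qquad f_j=c\,e_0+\frac dD\,e_j,\qquad c=\sqrt{1-d^2/D^2},$$

for $1\le i\le N_1$ and $1\le j\le N_2$. All of them are at distance $d$ from $s$.

We add one *reference model* $S_0$, of dimension $D_0\ge1$ and at distance $d_0$ from $s$, where $D_0+d_0^2=O(D)$. For large $D$ we have $N_1N_2+1\le e^{LD}$, so the family has size $L$. By (5.1),

$$\Gamma_0=d_0^2-D_0+o_P(D),\qquad R(s)\le d_0^2+D_0. \tag{5.4}$$

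**Lemma 1** *Let $m^\circ$ minimize $\Gamma_m$ among the competitors. When $D\to\infty$,*

$$\Gamma_{m^\circ}=D(b^2-2bu-v)+o_P(D),\qquad\|s-\hat s_{m^\circ}\|^2=D(b^2+v)+o_P(D).$$

*Proof:* Let $\chi_i$ be the squared norm of the projection of the noise onto $E_i$. Since $s_{ij}-s=d[ce_j-(d/D)e_0]$, we have

$$\Gamma_{ij}=d^2-\chi_i-2dc\,Z(e_j)+\frac{2d^2}{D}Z(e_0)-Z(f_j)^2.$$

By Lemma 2 in the Appendix, $\max_i\chi_i=vD+o_P(D)$. By the same lemma, both $\max_jZ(e_j)$ and $\max_j|Z(e_j)|$ equal $u\sqrt D+o_P(\sqrt D)$. As $d/D=O(D^{-1/2})$, the last two terms of $\Gamma_{ij}$ are $O_P(1)$ uniformly in $j$. This proves the first assertion.

Moreover, $\Gamma_{ij}+\chi_i$ does not depend on $i$, so the first index of $m^\circ$ maximizes $\chi_i$. The loss of the model $S_{ij}$ is $d^2+\chi_i+Z(f_j)^2$, and the second assertion follows. □

### 5.3 Proof of Theorem 2

*Upper bound.* Let $K>K_0(L)$ and $0<\rho'<\rho(K,L)$. By continuity, there is $L'>L$ such that $K'=K_{\rho'}(L')<K$. With the weights $L_m=L'$, every family of size $L$ satisfies $\Sigma\le(1-e^{L-L'})^{-1}$. Theorem 1 then gives (1.2) with $C=[1\vee(K-1)]/\rho'$ and a uniform $B$. We let $\rho'$ increase to $\rho(K,L)$.

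We record a consequence of (5.2) and (5.3). For any integer $D_1$, with probability at least $1-\sum_{D\ge D_1}e^{-(L'-L)D}$,

$$\Gamma_m+KD_m\ge(K-K')D_m\quad\text{for all }m\text{ with }D_m\ge D_1. \tag{5.5}$$

In particular, $\hat m$ exists almost surely for countable families of size $L$, and the upper bound holds for them too.

*Lower bound for $K>K_0(L)$.* Put $\rho=\rho(K,L)$. Let $(v,u)$ be the maximizer in (2.1), and let $b=u/(1-\rho)$. Then $K=(1+\rho)v+(1-\rho)b^2$, and therefore

$$b^2-2bu-v+K=\rho(b^2+v). \tag{5.6}$$

Fix a number

$$a>a^*=\frac{\rho(b^2+v)}{1\vee(K-1)}.$$

We use the family of Section 5.2 with

$$(D_0,d_0^2)=\begin{cases}(\lfloor aD\rfloor,\,1)&\text{if }K\ge2,\\ (\lfloor\sqrt D\rfloor,\,aD)&\text{if }K<2.\end{cases}$$

In both cases (5.4) gives $R(s)\le aD+o(D)$ and

$$\Gamma_0+KD_0=a[1\vee(K-1)]D+o_P(D).$$

By Lemma 1 and (5.6), the penalized criterion of $m^\circ$ is $\rho(b^2+v)D+o_P(D)$. This is smaller than that of the reference model with probability tending to one. The risk of $\tilde s$ is thus at least $(b^2+v)D-o(D)$.

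The term $B$ in (1.2) is negligible as $D\to\infty$, so $C(K,L)\ge(b^2+v)/a$. Letting $a$ decrease to $a^*$ proves (3.1).

*Lower bound for $K\le K_0(L)$.* Take $v=K_0(L)$, $u=b=0$ and $(D_0,d_0^2)=(\lfloor\sqrt D\rfloor,aD)$, for an arbitrary $a>0$. The penalized criteria of $m^\circ$ and of the reference model are $(K-v)D+o_P(D)$ and $aD+o_P(D)$ respectively. Again $m^\circ$ is selected with probability tending to one. Hence $C(K,L)\ge v/a$ for every $a>0$.

*Proof of (3.2).* Let $a_n$ decrease to $a^*$. Let block $n$ be the family used above for $K>K_0(L)$, with $a=a_n$ and $D=D(n)$. All blocks are built on the same vector $e_0$. We take their union as the family, and $s=e_0$ as the signal. At the noise level $\varepsilon_n=1/D(n)$, division by $\varepsilon_n$ puts block $n$ in the setting of Section 5.2. Losses and criteria at this level are expressed below in those units.

Fix $A>\rho(b^2+v)$. We choose the integers $D(n)$ successively, so large that:

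- $D(n)\ge D(n-1)^4$;
- all dimensions in block $n$ exceed $D(n-1)^2$ and all dimensions in earlier blocks;
- at level $\varepsilon_n$, with probability at least $1-1/n$, the model selected within block $n$ has loss at least $(b^2+v-1/n)D(n)$ and penalized criterion at most $AD(n)$.

Distinct blocks use distinct dimensions, so the union has size $L$. In the original units, every model of block $n$ is at distance at least $1/D(n)$ from $s$.

At level $\varepsilon_n$, a model of an earlier block has loss at least $[D(n)/D(n-1)]^2\ge D(n)^{3/2}$. By (5.5), with probability tending to one, all models of later blocks have a penalized criterion at least $(K-K')D(n)^2$, so none of them is selected. The risk is therefore at least $(b^2+v-o(1))D(n)$, while $R(s)\le(a^*+o(1))D(n)$. This proves that the limit superior in (3.2) is at least $C(K,L)$.

Finally, each dimension has finitely many models and none of them contains $s$. Hence $R(s)/\varepsilon^2\to\infty$ when $\varepsilon\to0$, and the upper bound gives the reverse inequality. □

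### 5.4 Proof of Theorem 3

Set $\rho=(K^*+1)/(2K^*-1)\in(1/2,1)$ and $v=\rho^{-2}$. Then $K^*=(1+\rho)/(2\rho-1)$, and the equation $\varphi(K^*)=2L$ reads

$$K^*(1-\rho)+2\log\rho=2L.$$

It follows that

$$u^2:=2L-h(v)=\frac{(1-\rho^2)(1-\rho)^2}{\rho^2(2\rho-1)}>0.$$

Thus $v<K_0(L)$, and (2.2) gives $K_\rho(L)=K^*$. By Theorem 2, $C(K^*,L)=(K^*-1)/\rho=C^*$.

Take $u>0$ and $b=u/(1-\rho)$. A direct computation, followed by (5.6), gives

$$b^2+v=\frac{2-\rho}{\rho(2\rho-1)}=C^*,\qquad b^2-2bu-v=-1. \tag{5.7}$$

For $\rho'\ne\rho$ we have $u\ne(1-\rho')b$. Hence, by (2.1) and (5.7),

$$K_{\rho'}(L)\ge(1+\rho')v+\frac{u^2}{1-\rho'}>(1+\rho')v+2bu-(1-\rho')b^2=1+\rho'C^*.$$

Together with Theorem 2, this proves i).

For ii), take $b'\in(u,b)$. Use the family of Section 5.2 with parameters $v,u,b'$, and with $D_0=D$ and $d_0=0$. All its models have the same dimension, so a dimension rule minimizes $\Gamma_m$ over the whole family.

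By (5.7), $b'^2-2b'u-v<-1$, whereas $\Gamma_0=-D+o_P(D)$. Lemma 1 shows that a best competitor is selected with probability tending to one. The risk is at least $(b'^2+v)D-o(D)$, and $R(s)=D$. It suffices to take $b'$ close to $b$, and then $D$ large. □

### 5.5 Proof of Proposition 1

For $x>1$, (3.3) gives

$$\frac{2\varphi'(2x)}{h'(x)}=\frac{32x^3+32x^2-16x}{32x^3-6x+1}>1.$$

Hence $\varphi(2K_0)>h(K_0)=2L$, which means that $K^*<2K_0$.

For $K\ge2$, the derivative of $h(2K/3)-\varphi(K)$ has the sign of

$$2K^2(K-3)^2+12K^2-13K-3,$$

which is positive. This difference is also positive at $K=2$. Therefore $h(2K^*/3)>2L$, and $K^*>\frac32K_0$.

The expansions follow from the identity $C^*=2K^*-5+6/(K^*+1)$ and from

$$\varphi(2+x)=\frac{2x^2}9-\frac{8x^3}{81}+O(x^4)\quad(x\to0),\qquad\varphi(K)=\frac K2-\frac34-2\log2+o(1)\quad(K\to\infty).$$

Since $K_0\to1$ when $L\to0$ and $K_0\sim2L$ when $L\to\infty$, the ratio $K^*/K_0$ tends to two in both cases.

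Finally, $\rho(K,L)$ increases with $K$. Thus

$$0\le C(K,L)-C^*\le C^*\,\frac{K-K^*}{K^*-1}\qquad\text{for }K\ge K^*.$$

Applying this to $K=2K_0$ gives $C(2K_0,L)/C^*\to1$. For $K=2+3\sqrt L+4L$, the difference $K-K^*$ is equivalent to $2L$ at zero and to $3\sqrt L$ at infinity. This gives (3.5). □

### 5.6 Proof of Proposition 2

Fix $0<\delta<\sqrt{2L}$, and put $r=\sqrt{1+\delta^2}$ and $N=\lfloor e^{LD}\rfloor$. Let $e_0,\dots,e_N$ be orthonormal, and let $E$ be a space of dimension $D-1$ orthogonal to them. For $1\le j\le N$, consider the models and signals

$$S_j=E\oplus\mathbb Rx_j,\qquad x_j=De_0+r\sqrt D\,e_j,\qquad s^{(j)}=De_0+\delta\sqrt D\,e_j.$$

Then $R(s^{(j)})\le[1+(r-\delta)^2]D$. For $i\ne j$, the squared distance from $s^{(j)}$ to $S_i$ is

$$\|s^{(j)}-x_i\|^2-\frac{\langle s^{(j)}-x_i,x_i\rangle^2}{\|x_i\|^2}=(r^2+\delta^2)D-O(1).$$

Let $\mathbb P_j$ and $\mathbb Q$ be the laws of the observation for the signals $s^{(j)}$ and $De_0$. Under $\mathbb P_j$, the variable $\log(d\mathbb P_j/d\mathbb Q)$ has distribution $\mathcal N(\delta^2D/2,\delta^2D)$. Choose $L'\in(\delta^2/2,L)$. For any rule,

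$$\frac1N\sum_{j=1}^N\mathbb P_j[\hat m=j]\le o(1)+\frac{e^{L'D}}N\sum_{j=1}^N\mathbb Q[\hat m=j]=o(1),$$

uniformly over rules. The noise in $E$ adds $D-1$ to the risk, whichever model is chosen. For some $j$, the risk is therefore at least $(1+r^2+\delta^2)D-o(D)$. Now

$$\frac{1+r^2+\delta^2}{1+(r-\delta)^2}=1+\delta^2+\delta\sqrt{1+\delta^2}.$$

We conclude by taking $\delta$ close to $\sqrt{2L}$, and then $D$ large. □

### 5.7 Proof of Theorem 4

Put $t=\sqrt{2\log p}$ and $Z(x)=\langle\xi,x\rangle$. The pair $(\hat m,\tilde s)$ minimizes

$$Q(m,x)=\|x-s\|^2-2Z(x-s)+\lambda_pt^2|m|\qquad\text{over all }m\text{ and all }x\in S_m.$$

*Step 1: upper bound for $1<\lambda<\infty$.* Only linearly independent subsets can be selected, and they suffice to define $R(s)$. We apply Theorem 1 to these subsets with $L_m=\log p$, so that $\Sigma\le(1+1/p)^p\le e$.

Fix $0<\rho<1-1/\lambda$. For large $p$, (2.2) gives $K_\rho(\log p)\le\lambda_pt^2$. Hence

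$$\rho\,\mathbb E\left[\|s-\tilde s\|^2\right]\le\lambda_pt^2R(s)+\frac{2e}{1-\rho}.$$

Letting $\rho$ increase to $1-1/\lambda$ gives $\limsup r_p\le\lambda^2/(\lambda-1)$.

*Step 2: orthonormal regressors.* In this case $\tilde s$ is the hard thresholding estimator at level $t\sqrt{\lambda_p}$. If $\lambda<\lambda'<1$ and $s=0$, its risk is eventually at least $p\lambda't^2\,\mathbb P[\chi^2(1)>\lambda't^2]$. Hence $r_p\to\infty$ when $\lambda<1$.

Now let $0<\lambda'<\lambda$, and let $s$ be $t\sqrt{\lambda'}$ times the first regressor. Then $R(s)\le1$, and this regressor is discarded with probability tending to one. Therefore $\liminf r_p\ge\lambda$, including when $\lambda=\infty$.

*Step 3: a nearly collinear design.* Fix positive integers $q,k$ and a number $\beta\ge1$. We divide $p-k$ regressors into $q$ groups whose sizes differ by at most one. With orthonormal vectors $g_i,w_l,e_{ij}$ and $\bar w=k^{-1}\sum_lw_l$, set

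$$s=t^2\sum_{i=1}^qg_i,\qquad x_{ij}=t^2g_i+\beta t\,e_{ij},\qquad z_l=\frac sk+t^2(w_l-\bar w)\quad(1\le l\le k).$$

The regressors are the $x_{ij}$, where $i$ is the index of the group, together with the $z_l$. They are linearly independent. Since $s=\sum_lz_l$, we have $R(s)\le k$.

Write $\tilde s=\sum c_{ij}x_{ij}+\sum c_lz_l$ and $\bar c=k^{-1}\sum c_l$. Then $\tilde s-s=f+\sum_iy_i$, where

$$f=t^2\sum_i\Big(\sum_jc_{ij}+\bar c-1\Big)g_i+t^2\sum_l(c_l-\bar c)w_l,\qquad y_i=\beta t\sum_jc_{ij}e_{ij}. \tag{5.8}$$

Let $\ell_i=\|y_i\|/t$. Let $n_i$ be the number of regressors selected in group $i$, and $n_0$ the number selected among the $z_l$.

By the usual Gaussian tail estimates, there is a sequence $\eta_p\to0$ such that the following hold with probability tending to one:

- $\max_{i,j}|Z(e_{ij})|\le t$;
- $\max_jZ(e_{ij})\ge(1-\eta_p)t$ for each $i$;
- the projection of $\xi$ onto the span of the $g_i$ and the $w_l$ has norm at most $\sqrt t$.

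We work on this event, where all the remainders below can be taken deterministic. Put $\sigma=\beta^2-2\beta+\lambda$. If we take in each group the regressor with the largest $Z(e_{ij})$, with coefficient one, the value of $Q$ is at most $t^2(q\sigma+o(1))$. On the other hand, $Z(y_i)\le t^2\ell_i\sqrt{n_i}$ and $Z(f)\le\sqrt t\,\|f\|$. Since $(\hat m,\tilde s)$ minimizes $Q$, we obtain

$$\frac{(\|f\|-\sqrt t)^2}{t^2}+\lambda_pn_0+\sum_{i=1}^qG_i\le q\sigma+o(1),\qquad G_i=\ell_i^2-2\ell_i\sqrt{n_i}+\lambda_pn_i. \tag{5.9}$$

Suppose that $\lambda k>q\sigma$ and that $\sum_iG_i\ge-o(1)$. Then (5.9) gives $\|f\|=O(t)$, and $n_0<k$ for large $p$. One of the $c_l$ therefore vanishes. By (5.8), $\bar c=O(1/t)$, and then $\sum_jc_{ij}=1+O(1/t)$ for each $i$. The Cauchy–Schwarz inequality yields

$$n_i\ge1\quad\text{and}\quad\ell_i\sqrt{n_i}\ge\beta-o(1)\qquad\text{for }1\le i\le q. \tag{5.10}$$

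*Step 4: lower bound for $1<\lambda<\infty$.* Choose $1\le\beta<\lambda\wedge\sqrt{2\lambda}$ and $k/q>\sigma/\lambda$. For large $p$,

$$G_i=(\ell_i-\sqrt{n_i})^2+(\lambda_p-1)n_i\ge0.$$

Thus (5.10) holds, and by (5.9) the $n_i$ are bounded. It follows that $G_i\ge\psi(n_i)-o(1)$, where

$$\psi(n)=\frac{(\beta-n)_+^2}{n}+(\lambda-1)n.$$

We have $\psi(1)=\sigma$, and we claim that $\psi(n)>\sigma$ for every $n\ge2$. If $n\le\beta$, then

$$\psi(n)-\sigma=(n-1)(\lambda-\beta^2/n)>0,$$

because $\beta^2<2\lambda$. If $n>\beta$, then

$$\psi(n)-\sigma=(\lambda-1)(n-1)-(\beta-1)^2>0,$$

because $\beta<\lambda$.

Inequality (5.9) therefore forces $n_i=1$ for all $i$ when $p$ is large. By (5.10), the loss is then at least $(q\beta^2-o(1))t^2$. Letting $k/q$ decrease to $\sigma/\lambda$, we get

$$\liminf r_p\ge\frac{\lambda\beta^2}{\beta^2-2\beta+\lambda}.$$

If $\lambda\le2$, we let $\beta$ increase to $\lambda$ and obtain $\lambda^2/(\lambda-1)$. With Step 1, this proves ii).

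If $\lambda>2$, we let $\beta$ increase to $z=\sqrt{2\lambda}$ and obtain

$$\frac{2\lambda^2}{3\lambda-2\sqrt{2\lambda}}=\frac{z^3}{3z-4}=4+\frac{(z-2)^2(z+4)}{3z-4}>4.$$

With Steps 1 and 2, this proves iii).

*Step 5: the case $\lambda=1$.* Take $\beta=k=1$ and an arbitrary $q$, so that $\sigma=0$. If $\sum_i\ell_i^2>q$, the loss exceeds $qt^2$. Otherwise,

$$G_i=\lambda_p\left(\sqrt{n_i}-\frac{\ell_i}{\lambda_p}\right)^2+\left(1-\frac1{\lambda_p}\right)\ell_i^2=\lambda_p\left(\sqrt{n_i}-\frac{\ell_i}{\lambda_p}\right)^2+o(1).$$

Then (5.10) applies, and (5.9) gives $\ell_i=\lambda_p\sqrt{n_i}+o(1)\ge1-o(1)$. In both cases the loss is at least $(q-o(1))t^2$. Since $R(s)\le1$ and $q$ is arbitrary, $r_p\to\infty$. With Step 2, this proves i).

*Step 6: the case $12<\lambda<\infty$.* We use the gain obtained by averaging two estimators, an idea familiar from aggregation (Audibert, 2007). Set

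$$\mu=\mathbb E[\tilde s],\qquad W=\mathbb E\left[\|\tilde s-\mu\|^2\right],\qquad\Delta=\mathbb E[Z(\tilde s-\mu)],\qquad P=\mathbb E[\mathrm{pen}(\hat m)].$$

Let $(\hat m',\tilde s')$ be computed from an independent copy of $Y$. Then

$$Q(\hat m,\tilde s)\le Q\left(\hat m\cup\hat m',\tfrac12(\tilde s+\tilde s')\right).$$

The midpoint has risk $\mathbb E[\|s-\tilde s\|^2]-W/2$, and $\mathbb E[Z(\tilde s'-s)]=0$. Taking expectations gives $W\le2(\Delta+P)$.

Let $\chi_m$ be the squared norm of the projection of $\xi$ onto $S_m+\mathbb R\mu$. Fix $y\in(6/\lambda,1/2)$ and put $A=(1-2y)^{-1/2}$. For large $p$,

$$\sum_m\mathbb E\left[e^{y(\chi_m-\mathrm{pen}(m)/12)}\right]\le A\left(1+Ap^{-y\lambda_p/6}\right)^p\le eA.$$

By Jensen's inequality, $\mathbb E[\chi_{\hat m}]\le P'/12$, where $P'=P+12y^{-1}\log(eA)$. The Cauchy–Schwarz inequality now gives

$$\Delta^2\le W\,\mathbb E[\chi_{\hat m}]\le\tfrac16(\Delta+P')P'.$$

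Equivalently, $(2\Delta-P')(3\Delta+P')\le0$, so that $2\Delta\le P'$. Taking expectations in $Q(\hat m,\tilde s)\le Q(m,s_m)$, we conclude that

$$\mathbb E\left[\|s-\tilde s\|^2\right]\le\inf_m\{d_m^2+\mathrm{pen}(m)\}+12y^{-1}\log(eA). \tag{5.11}$$

Hence $\limsup r_p\le\lambda$, and iv) follows from Step 2.

The last assertion of the theorem follows from i)–iii) by extracting from any sequence $\lambda_p$ subsequences that converge in $[0,\infty]$. □

## APPENDIX

**Lemma 2** *Let $N_D$ be positive integers such that $D^{-1}\log N_D\to\ell\ge0$.*

*i) If $\ell>0$, the maximum of $N_D$ independent $\chi^2(D-1)$ variables is $DK_0(\ell)+o_P(D)$.*

*ii) The maximum of $N_D$ independent standard normal variables is $\sqrt{2\ell D}+o_P(\sqrt D)$, and so is the maximum of their absolute values.*

*Proof:* Consider $N_D$ independent events, each of probability $\pi_D=e^{-D(a+o(1))}$. The probability that at least one occurs lies between $1-e^{-N_D\pi_D}$ and $N_D\pi_D$. It tends to zero if $a>\ell$, and to one if $a<\ell$.

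By Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3), the event $\{\chi^2(D-1)\ge xD\}$ has exponent $a=h(x)/2$ for $x>1$. This proves i).

For a standard normal variable $U$ and $x>0$, both $\{U\ge x\sqrt D\}$ and $\{|U|\ge x\sqrt D\}$ have exponent $a=x^2/2$. This proves ii), except for the lower bound when $\ell=0$, for which a single variable suffices. □
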